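# LIPSCHITZIAN STABILITY WITHOUT CONVERGENCE: FROM ITERATIONS TO VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether Lipschitzian stability of the sequences generated by an iterative method forces the same stability of the inclusion being solved, when the sequences are not known to converge. For consistent stationary multistep methods with a $C^1$ single-valued part, acting in Asplund spaces, the answer is yes for Aubin continuity and for Lipschitzian localization, with no loss in the modulus. An estimate on finitely many iterates already gives Aubin continuity, and its threshold is sharp. For the proximal point method, the implication for Aubin continuity characterizes Asplund spaces. For local upper-Lipschitz continuity it fails on the real line.

**Keywords:** Newton's method, proximal point method, stability, metric regularity, Asplund spaces.

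## 1. INTRODUCTION

Let $X$ and $Y$ be real Banach spaces, $f:X\to Y$ a $C^1$ function, and $F$ a set-valued map from $X$ to $Y$ with closed graph. We consider the inclusion

$$v\in f(x)+F(x) \tag{1}$$

and its solution map $\mathbf S=(f+F)^{-1}$ near a point $(v^*,x^*)\in\operatorname{graph}\mathbf S$. Our illustration is the problem

$$\min\ [\,g(x)-\langle v,x\rangle\,]\quad\text{subject to } x\in C, \tag{2}$$

with $g\in C^3$ and $C\subset\mathbf R^d$ a convex polyhedron. Its stationary points solve (1) with $f=\nabla g$ and $F=N_C$.

By a *method* for (1) we mean a recursion

$$v\in A(x_n,x_{n-1},\dots,x_{n-m})+F(x_n),\qquad n=1,2,\dots, \tag{3}$$

where $A:X^{m+1}\to Y$ is of class $C^1$ and $A(x,\dots,x)=f(x)$. Three examples, the last two with $Y=X$, are:

- Newton's method, $A(z,x)=f(x)+\nabla f(x)(z-x)$, for $f\in C^2$;
- the proximal point method, $A(z,x)=f(z)+\mu(z-x)$, with $\mu>0$;
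- the forward-backward (projected gradient) method with momentum, $A(z,x,x')=f(x)+\mu(z-x-\theta(x-x'))$.

For a starting vector $\mathbf x=(x_0,\dots,x_{1-m})$, let $\mathbf T(\mathbf x,v)$ be the set of all bounded sequences $\{x_1,x_2,\dots\}$ satisfying (3). Sequences are measured in the supremum norm. With $\mathbf x^*=(x^*,\dots,x^*)$, the constant sequence $\xi^*=\{x^*,x^*,\dots\}$ belongs to $\mathbf T(\mathbf x^*,v^*)$.

Dontchev [7] introduced this map for Newton's method and showed that it inherits three Lipschitz-type properties from $\mathbf S$. He also treated the upper-Lipschitz property of the proximal point method for small $\mu$. Later inheritance results include [1, 2, 5, 9].

The converses known to us are of two kinds. Some concern Newton's method [7, 9], whose first step agrees with (1) to first order. The others assume stability of the submap of *convergent* sequences and pass to the limit; see [7, Theorem 4.3] and [1, 2].

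Neither approach covers a general method. For $f(x)=-2\mu x$ and $F\equiv\{0\}$, the proximal point method reads $x_n=-x_{n-1}-v/\mu$. Here $\mathbf T$ is a Lipschitz function, yet only the constant sequences converge. Moreover, a map on a Hilbert space can have uniformly Lipschitz iterates and no fixed point (see Section 4). This leads to our question:

*If the sequences of a method are Lipschitz stable, must the perturbed inclusions have solutions, and must these solutions be stable?*

In Section 2 we show that, in Asplund spaces, Aubin continuity passes from $\mathbf T$ to $\mathbf S$ for every method (3). We derive this from a $k$-step form of the Lyusternik–Graves theorem. In Section 3 we show that the implication fails in every Banach space that is not Asplund. Section 4 treats Lipschitzian localization, with applications to fixed points and to problem (2). Section 5 shows that local upper-Lipschitz continuity needs additional assumptions.

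Throughout, local properties of $\mathbf S$ and $\mathbf T$ are understood at $(v^*,x^*)$ and $((\mathbf x^*,v^*),\xi^*)$, respectively. We write $B_a(x)$ for a closed ball and use the norm $\max_i\|x_i\|+\|v\|$ on $X^m\times Y$. A Banach space is *Asplund* if all its separable subspaces have separable duals; every reflexive space is Asplund.

Number the arguments of $A$ from $0$ to $m$, and put

$$H_i=-\nabla_iA(x^*,\dots,x^*)\quad(1\le i\le m),\qquad \beta=\sum_{i=1}^m i\,\|H_i\|.$$

Thus $\beta=0$ for Newton's method and $\beta=\mu$ for the proximal point method. By the mean value theorem, for each $\varepsilon>0$ there is an open ball $U_\varepsilon$ centered at $x^*$ such that

$$\Big\|A(z_0,\dots,z_m)-f(z_0)-\sum_{i=1}^mH_i(z_0-z_i)\Big\|\le\varepsilon\max_i\|z_0-z_i\| \tag{4}$$

for all $z_0,\dots,z_m\in U_\varepsilon$. Finally, $\mathbf P=(A(\cdot,\mathbf x^*)+F)^{-1}$ is the map sending $v$ to the set of first iterates from $\mathbf x^*$. Its local properties are also understood at $(v^*,x^*)$.

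## 2. AUBIN CONTINUITY

**Definition 2.1** *A map $\Gamma$ is Aubin continuous at $(\bar y,\bar x)\in\operatorname{graph}\Gamma$ with constant $c$ if there are $a,b>0$ with the following property. For all $y,y'\in B_b(\bar y)$ and $x\in\Gamma(y)\cap B_a(\bar x)$, some $x'\in\Gamma(y')$ satisfies $\|x'-x\|\le c\|y'-y\|$. The infimum of such $c$ is denoted by $\operatorname{lip}\Gamma$.*

A pair $(\zeta,\eta)\in X^*\times Y^*$ is a *Fréchet normal* to $\operatorname{graph}G$ at its point $(x,y)$ if

$$\langle\zeta,x'-x\rangle+\langle\eta,y'-y\rangle\le o(\|x'-x\|+\|y'-y\|)\quad\text{for }(x',y')\in\operatorname{graph}G.$$

We use the following part of the coderivative criterion [14, Theorem 4.7].

**Lemma 2.1** *Let $X$ and $Y$ be Asplund, and let $G$ have a closed graph containing $(x^*,v^*)$. Suppose that $\|\eta\|\le\kappa\|\zeta\|$ for all Fréchet normals $(\zeta,\eta)$ at all points of the graph near $(x^*,v^*)$. Then $G^{-1}$ is Aubin continuous at $(v^*,x^*)$ and $\operatorname{lip}G^{-1}\le\kappa$.*

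Our hypothesis on the method is much weaker than Aubin continuity of $\mathbf T$. It concerns finitely many steps, started at a solution after a small change of the parameter.

**Definition 2.2** *The method (3) is $k$-stable with constants $(c,\gamma)$ if the following holds for every $(v,x)\in\operatorname{graph}\mathbf S$ near $(v^*,x^*)$. For each $v'$ sufficiently close to $v$ there are iterates $x_1,\dots,x_k$ for the parameter $v'$, started from $(x,\dots,x)$, such that*

$$\|x_n-x\|\le c\|v'-v\|\quad(n\le k),\qquad \|x_n-x\|\le\gamma\|v'-v\|\quad(k-m<n\le k).$$

We connect the first step of the method with the inclusion (1) by the path

$$G_r(x)=f(x)+F(x)+D_r(x-x^*),\qquad D_r=\sum_{i=1}^m(1-r^i)H_i,\qquad 0\le r\le1.$$

Here $G_1^{-1}=\mathbf S$, while $G_0$ differs from $\mathbf P^{-1}$ by a $C^1$ function whose value and derivative vanish at $x^*$.

The next lemma controls the whole path, using two familiar ideas. One is Abel summation, which turns bounds on the powers of a linear operator into bounds on its resolvent. The other is that convex combinations of variations suffice in inverse mapping theorems, which goes back to Aubin and Frankowska [3].

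**Lemma 2.2** *Let $X$ and $Y$ be Asplund. Let the method be $k$-stable with constants $(c,\gamma)$, where $q:=\beta\gamma/k<1$. Then, for every $r\in[0,1]$, the map $G_r^{-1}$ is Aubin continuous at $(v^*,x^*)$ and $\operatorname{lip}G_r^{-1}\le c/(1-q)$.*

**Proof.** Fix $r$, and choose $\varepsilon>0$ with $q+2c\varepsilon<1$. Let $(x,y)\in\operatorname{graph}G_r$ and put $v=y-D_r(x-x^*)$, so that $x\in\mathbf S(v)$. We take $(x,y)$ so close to $(x^*,v^*)$ that $x\in U_\varepsilon$ and Definition 2.2 applies at $(v,x)$. Let $(\zeta,\eta)$ be a Fréchet normal to $\operatorname{graph}G_r$ at $(x,y)$.

Fix a unit vector $w\in Y$. For small $t>0$, take the iterates provided by Definition 2.2 for $v'=v+tw$, and write $x_n=x+tu_n$. The vectors $u_n$ may depend on $t$. They satisfy $u_n=0$ for $n\le0$, $\|u_n\|\le c$ for $n\le k$, and $\|u_n\|\le\gamma$ for $k-m<n\le k$.

Each iterate gives a point of the graph of $G_r$. Indeed, by (3),

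$$y_n:=v+tw-A(x_n,\dots,x_{n-m})+f(x_n)+D_r(x_n-x^*)\in G_r(x_n).$$

For small $t$ all the iterates lie in $U_\varepsilon$, and (4) yields

$$w_n:=\frac{y_n-y}{t}=w-\sum_{i=1}^mH_i\,(r^iu_n-u_{n-i})+e_n,\qquad\|e_n\|\le2c\varepsilon. \tag{5}$$

The pairs $(u_n,w_n)$ are therefore bounded as $t\to0$. By the definition of a Fréchet normal,

$$\langle\zeta,u_n\rangle+\langle\eta,w_n\rangle\le o(1),\qquad n=1,\dots,k. \tag{6}$$

We average with the weights $p_n=r^{n-1}/\sigma$, where $\sigma=1+r+\dots+r^{k-1}$ and $r^0=1$. For each $i$, telescoping gives

$$\sum_{n=1}^kr^{n-1}(r^iu_n-u_{n-i})=\sum_{n=\max\{1,\,k-i+1\}}^{k}r^{n+i-1}u_n.$$

The right side has at most $i$ terms, each of norm at most $r^k\gamma$. Since $\sigma\ge kr^k$, it follows from (5) that

$$\Big\|\sum_{n=1}^kp_nw_n-w\Big\|\le\frac{\beta\gamma r^k}{\sigma}+2c\varepsilon\le q+2c\varepsilon.$$

Averaging (6) now gives

$$\langle\eta,w\rangle\le c\|\zeta\|+(q+2c\varepsilon)\|\eta\|+o(1).$$

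Let $t\to0$ and then take the supremum over $w$. We obtain

$$\|\eta\|\le \frac{c\,\|\zeta\|}{1-q-2c\varepsilon}.$$

It remains to apply Lemma 2.1 and let $\varepsilon\to0$. □

**Theorem 2.1** *Let $X$ and $Y$ be Asplund.*

*(a) If the method is $k$-stable with constants $(c,\gamma)$ and $\beta\gamma<k$, then $\mathbf S$ is Aubin continuous and*

$$\operatorname{lip}\mathbf S\le\frac{c}{1-\beta\gamma/k}. \tag{7}$$

*(b) If $\mathbf T$ is Aubin continuous, then $\mathbf S$ is Aubin continuous and $\operatorname{lip}\mathbf S\le\operatorname{lip}\mathbf T$.*

*In both cases (1) has a solution within $O(\|v-v^*\|)$ of $x^*$ for every $v$ near $v^*$.*

**Proof.** Part (a) is the case $r=1$ of Lemma 2.2.

For (b), let $\mathbf T$ be Aubin continuous with constant $c$. If $x\in\mathbf S(v)$, then the constant sequence $\{x,x,\dots\}$ belongs to $\mathbf T((x,\dots,x),v)$. Apply Definition 2.1 to this sequence, keeping the starting vector and changing $v$ to $v'$. This shows that the method is $k$-stable with constants $(c,c)$ for every $k$. Now let $k\to\infty$ in (7).

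The last assertion follows from Definition 2.1 applied to $x^*\in\mathbf S(v^*)$. □

For $k=m=1$ and $\gamma=c$, the bound (7) is the Lyusternik–Graves constant $c/(1-\beta c)$ of [7, Lemma 4.1]. For the proximal point method, part (a) says that if $\mathbf S$ is not Aubin continuous, then $k$-stability requires $\gamma\ge k/\mu$, for every $k$.

**Remark 2.1** *The threshold is sharp. For $f=0$ and $F\equiv\{0\}$ on $\mathbf R$, the proximal iterates are $x_n=x_0+nv/\mu$. Hence $k$-stability holds with $\beta\gamma=k$, but $\mathbf S(v)=\emptyset$ for $v\ne0$. The same problem shows that stationarity cannot simply be dropped: variable parameters $\mu_n>0$ with $\sum1/\mu_n<\infty$ make $\mathbf T$ Lipschitz.*

## 3. AUBIN CONTINUITY OUTSIDE ASPLUND SPACES

Inheritance theorems such as those in [1, 2] hold in arbitrary Banach spaces. Theorem 2.1 does not. It fails, for instance, in $\ell^1$, $C[0,1]$ and $L^\infty[0,1]$.

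We use the fact that a Banach space which is not Asplund admits an equivalent *rough* norm $|\cdot|$; see [6, Theorem I.5.3]. This means that, for some $\varepsilon>0$,

$$\limsup_{h\to0}\frac{|z+h|+|z-h|-2|z|}{|h|}>2\varepsilon\quad\text{for every } z. \tag{8}$$

Fabian and Mordukhovich [11] used such norms to characterize Asplund spaces by variational principles. We use them to absorb a constant shift in a bounded oscillation.

**Theorem 3.1** *Let $X=Y$ be a Banach space, let $\mu>0$, and let $\mathbf T$ refer to the proximal point method. The following are equivalent:*

*(i) $X$ is Asplund.*

*(ii) For every inclusion (1) and every reference point, Aubin continuity of $\mathbf T$ implies Aubin continuity of $\mathbf S$.*

*(iii) For every inclusion (1) and every reference point, Aubin continuity of $\mathbf T$ implies that $\mathbf S(v)\ne\emptyset$ for all $v$ near $v^*$.*

**Proof.** Theorem 2.1 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is clear.

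Suppose that $X$ is not Asplund, and write $X=Z\times\mathbf R$ with $Z$ a closed hyperplane. Then $Z$ is not Asplund, so it has an equivalent norm satisfying (8). Aubin continuity is unaffected by renorming, so we may take $\|(z,s)\|=|z|+|s|$.

By convexity, the quotient in (8) does not decrease when $h$ is multiplied by a number greater than one. Consequently, for every $z\in Z$ and every $t>0$ there is an $h$ with

$$|h|=t,\qquad |z+h|+|z-h|\ge2|z|+2\varepsilon t. \tag{9}$$

Let $f=0$ and $(v^*,x^*)=(0,0)$, and let $F$ be the constant map

$$F(x)\equiv E:=\{(z,s)\mid s\le|z|\}.$$

Then $\mathbf S((0,s))=\emptyset$ for all $s>0$. We show that $\mathbf T$ is nevertheless Aubin continuous.

Let $\{x_n\}\in\mathbf T(x_0,v)$, so that $g_n:=v-\mu(x_n-x_{n-1})\in E$ for all $n\ge1$. Given $(x_0',v')$, put $w=v'-v$ and $\delta=\|w\|$. We look for a sequence in $\mathbf T(x_0',v')$ of the form

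$$x_n'=x_n+x_0'-x_0+d_n/\mu,\qquad d_n=0\ \text{ for even } n.$$

This requires, for each odd $n$,

$$g_n+w-d_n\in E,\qquad g_{n+1}+w+d_n\in E. \tag{10}$$

If $\delta=0$, take $d_n=0$. Otherwise write $g_n+w=(z_1,s_1)$ and $g_{n+1}+w=(z_2,s_2)$. Then $s_j\le|z_j|+\delta$ for $j=1,2$. Choose $h$ as in (9) for $z=z_1$ and $t=2\delta/\varepsilon$. Since $|z_2+h|+|z_2-h|\ge2|z_2|$, we may replace $h$ by $-h$ if necessary to obtain

$$|z_1-h|+|z_2+h|\ge|z_1|+|z_2|+2\delta.$$

Put $\tau=|z_1|+\delta-|z_1-h|$ and $d_n=(h,\tau)$. Then

$$s_1-\tau\le|z_1-h|,\qquad s_2+\tau\le|z_1|+|z_2|+2\delta-|z_1-h|\le|z_2+h|,$$

which is (10). Moreover $\|d_n\|\le2t+\delta$. Hence

$$\sup_n\|x_n'-x_n\|\le\|x_0'-x_0\|+\frac{1+4/\varepsilon}{\mu}\,\|v'-v\|.$$

Thus $\mathbf T$ is Aubin continuous, and (iii) fails. □

Since $d_2=0$, the method in this example is even $2$-stable with $\gamma=0$.

## 4. LIPSCHITZIAN LOCALIZATION

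**Definition 4.1** *A map $\Gamma$ has a Lipschitzian localization at $(\bar y,\bar x)\in\operatorname{graph}\Gamma$ if, for some $a,b>0$, the map $y\mapsto\Gamma(y)\cap B_a(\bar x)$ is a Lipschitz function on $B_b(\bar y)$.*

Such a map is Aubin continuous, and the Lipschitz modulus of its localization at $\bar y$ equals $\operatorname{lip}\Gamma$. We need the perturbation theorem that originates with Robinson [15]. See [7, Lemma 5.1], and [10, Section 5F] for Banach spaces.

**Lemma 4.1** *Let $G^{-1}$ have a Lipschitzian localization at $(v^*,x^*)$. Let $h$ be Lipschitz near $x^*$ with constant $\lambda$, where $h(x^*)=0$ and $\lambda\operatorname{lip}G^{-1}<1$. Then $(h+G)^{-1}$ has a Lipschitzian localization at $(v^*,x^*)$.*

Uniqueness of sequences does not by itself give uniqueness of solutions, since two solutions for the same $v$ generate constant sequences with different starting points. We obtain uniqueness by the method of continuity along the path $G_r$. A related homotopy was used by Kovalev and Onninen [13] to prove invertibility of Sobolev maps.

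**Theorem 4.1** *Let $X$ and $Y$ be Asplund, and let the method be $k$-stable with constants $(c,\gamma)$, where $\beta\gamma<k$. The following are equivalent:*

*(i) $\mathbf P$ has a Lipschitzian localization.*

*(ii) $\mathbf S$ has a Lipschitzian localization.*

**Proof.** Let $R$ be the set of $r\in[0,1]$ for which $G_r^{-1}$ has a Lipschitzian localization at $(v^*,x^*)$. Statement (ii) says that $1\in R$. By Lemma 4.1, statement (i) is equivalent to $0\in R$.

Let $\kappa$ be the right side of (7). Lemma 2.2 gives $\operatorname{lip}G_r^{-1}\le\kappa$ for all $r$, and $\|D_s-D_r\|\le\beta|s-r|$. By Lemma 4.1, if $r\in R$, $s\in[0,1]$ and $\kappa\beta|s-r|<1$, then $s\in R$. The admissible step length does not depend on $r$, so $R$ is either empty or all of $[0,1]$. □

**Theorem 4.2** *Let $X$ and $Y$ be Asplund. The following are equivalent:*

*(i) $\mathbf T$ has a Lipschitzian localization.*

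*(ii) $\mathbf T$ is Aubin continuous and $\mathbf P$ has a Lipschitzian localization.*

*(iii) $\mathbf T$ is Aubin continuous and $\mathbf S$ has a Lipschitzian localization.*

*In particular, (i) implies that (1) has a locally unique solution for each $v$ near $v^*$, and that this solution is Lipschitz in $v$ with modulus at most $\operatorname{lip}\mathbf T$.*

**Proof.** The equivalence of (ii) and (iii) follows from Theorem 4.1 and the proof of Theorem 2.1(b).

Let (i) hold with radii $a$ and $b$. Then $\mathbf T$ is Aubin continuous. Let $x_1(v)$ be the first term of the unique sequence in $\mathbf T(\mathbf x^*,v)\cap B_a(\xi^*)$. This is a Lipschitz selection of $\mathbf P$ with $x_1(v^*)=x^*$.

Take any $z\in\mathbf P(v)$ with $(v,z)$ near $(v^*,x^*)$. There is a sequence in $B_a(\xi^*)$ for the parameter $v$ and the starting vector $(z,x^*,\dots,x^*)$. Placing $z$ in front of it gives an element of $\mathbf T(\mathbf x^*,v)\cap B_a(\xi^*)$. Hence $z=x_1(v)$, and (ii) holds.

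Conversely, let (ii) hold and let $p$ be the localization of $\mathbf P$. For $(\mathbf x,v)$ near $(\mathbf x^*,v^*)$, any next iterate $z$ near $x^*$ satisfies

$$z=p(v-h(z)),\qquad h=A(\cdot,\mathbf x)-A(\cdot,\mathbf x^*).$$

As the neighborhoods shrink, both the values and the Lipschitz constant of $h$ become arbitrarily small. So there is at most one such $z$. By induction, $\mathbf T(\mathbf x,v)$ has at most one element in a fixed small ball around $\xi^*$. Together with Aubin continuity, this gives (i).

The bound on the modulus is Theorem 2.1(b). □

The same argument gives a global fixed point theorem, whose case $k=1$ is the contraction mapping principle.

**Corollary 4.1** *Let $X$ be Asplund, let $J:X\to X$ be Lipschitz with any constant, and put $\Phi_v(x)=J(x+v)$. Suppose that there are $k\ge1$ and $\gamma<k$ such that the $k$-th iterates satisfy*

$$\|\Phi_v^k(x)-\Phi_{v'}^k(x)\|\le\gamma\|v-v'\|\quad\text{for all } x,v,v'.$$

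*Then every $\Phi_v$ has exactly one fixed point, and this point is a Lipschitz function of $v$.*

**Proof.** Take $f=0$ and $F=J^{-1}-I$, whose graph $\{(x,v)\mid x=J(x+v)\}$ is closed. The proximal point method with $\mu=1$ is $x_n=\Phi_v(x_{n-1})$. If $\ell$ is a Lipschitz constant of $J$, the method is $k$-stable at every reference point, with constants $c=\ell+\dots+\ell^k$ and $\gamma$. By Lemma 2.2, for $r\in[0,1]$ the map $Q_r=(J^{-1}-rI)^{-1}$ has Aubin modulus at most $\kappa=c/(1-\gamma/k)$ at every point of its graph.

Suppose that $Q_r$ is a Lipschitz function on all of $X$, as $Q_0=J$ is. Its local modulus is everywhere at most $\kappa$, so it is globally Lipschitz with constant $\kappa$. Now

$$x\in Q_s(v)\iff x=Q_r(v+(s-r)x).$$

If $\kappa|s-r|<1$, the contraction mapping principle shows that $Q_s$ is also a Lipschitz function on $X$. Finitely many such steps reach $Q_1$, and $Q_1(v)$ is the set of fixed points of $\Phi_v$. □

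The threshold $k$ resembles the one in the definition of rotative maps [12], although that condition involves no shift. The shift cannot be replaced by the starting point. An infinite-dimensional Hilbert space has a Lipschitz retraction $\rho$ onto its unit sphere [4]. The map $J=-\rho$ has no fixed point, although all its iterates equal $\pm\rho$ and are thus uniformly Lipschitz.

We turn to problem (2). Let $K=\{u\in T_C(x^*)\mid u\perp v^*-\nabla g(x^*)\}$ be the critical cone. The strong second-order sufficient condition is

$$\langle u,\nabla^2g(x^*)u\rangle>0\quad\text{for all nonzero } u\in K-K. \tag{11}$$

The Reduction Lemma [8] states that, near the origin, $\operatorname{graph}N_C-(x^*,v^*-\nabla g(x^*))$ coincides with $\operatorname{graph}N_K$. In the next result $x^*$ is assumed only to be stationary.

**Corollary 4.2** *For problem (2), suppose that the matrices $H_i$ are symmetric and that $\nabla^2g(x^*)+\sum_iH_i$ is positive definite. Then each of the following statements implies the next:*

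*(i) $\mathbf T$ has a Lipschitzian localization.*

*(ii) $\mathbf T$ is Aubin continuous.*

*(iii) For some $k$, the method is $k$-stable with $\beta\gamma<k$.*

*(iv) Condition (11) holds.*

*If, in addition, the method is the proximal point method, the four statements are equivalent.*

**Proof.** We have already seen that (i) ⇒ (ii) ⇒ (iii).

Assume (iii), and put $M_r=\nabla^2g(x^*)+D_r$ and $V=K-K$. By Lemma 2.2, invariance of Aubin continuity under linearization [7, Corollary 4.1], and the Reduction Lemma, $(M_r+N_K)^{-1}$ is Aubin continuous at $(0,0)$. It is then Aubin continuous at $(M_ru,u)$ for small $u$ in the relative interior of $K$.

At points of $K$ near such a $u$ the normal cone is $V^\perp$. Hence $M_rV+V^\perp=\mathbf R^d$, so the symmetric form of $M_r$ is nondegenerate on $V$ for every $r\in[0,1]$. It is positive definite for $r=0$, and therefore also for $r=1$. This is (11).

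Now let (11) hold for the proximal point method. Since $\nabla^2g(x^*)+\mu I$ is positive definite, $\mathbf P$ has a Lipschitzian localization $p$ [15]. Take two points $(x,y)$ and $(x',y')$ of $\operatorname{graph}(\nabla g+N_C)$ near $(x^*,v^*)$. The Reduction Lemma gives $x-x'\in V$. Monotonicity of $N_C$ and (11) then give

$$\langle y-y',x-x'\rangle\ge\alpha\|x-x'\|^2$$

for a fixed $\alpha>0$. So $p$ is Lipschitz near $v^*$ with constant $1/(\mu+\alpha)$. The step $x\mapsto p(v+\mu(x-x^*))$ is therefore a uniform contraction near $x^*$, is Lipschitz in $v$, and fixes $x^*$ when $v=v^*$. This yields (i). □

The projected gradient method satisfies the hypothesis of Corollary 4.2 for every step size and every momentum parameter, since then $\nabla^2g(x^*)+\sum_iH_i=\mu I$.

## 5. LOCAL UPPER-LIPSCHITZ CONTINUITY

**Definition 5.1** *A map $\Gamma$ is locally upper-Lipschitz at $(\bar y,\bar x)\in\operatorname{graph}\Gamma$ if, for some $a,b,c>0$, we have $\|x-\bar x\|\le c\|y-\bar y\|$ whenever $y\in B_b(\bar y)$ and $x\in\Gamma(y)\cap B_a(\bar x)$. We add "with nonempty values" if all these intersections are nonempty.*

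For Newton's method this property, with nonempty values, makes $\mathbf S$ locally upper-Lipschitz [7, Theorem 3.3]. For other methods it need not.

**Example 5.1** On $\mathbf R$, let $f=0$ and $F(x)=\{\varphi(x)\}$, where $\varphi(x)=x\sin^2(\log|x|)$ and $\varphi(0)=0$. This function is Lipschitz, and $\varphi'\ge-1$ away from zero. For $\mu>1$, the map $z\mapsto\varphi(z)+\mu z$ is an odd increasing bijection, so the proximal iterates exist and are unique.

The numbers $a_j=e^{\pi/2+j\pi}$, $j\in\mathbf Z$, satisfy $\varphi(a_j)=a_j$. If $|v|\le a_j$ and $|x_{n-1}|\le a_j$, then

$$|\varphi(x_n)+\mu x_n|=|v+\mu x_{n-1}|\le\varphi(a_j)+\mu a_j,$$

so $|x_n|\le a_j$. It follows that

$$\sup_n|x_n|\le e^\pi\max\{|x_0|,|v|\}.$$

Thus $\mathbf T$ is locally upper-Lipschitz with nonempty values at the origin. But $\mathbf S(0)$ contains all the points $e^{j\pi}$, so $\mathbf S$ is not locally upper-Lipschitz at $(0,0)$.

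A condition that excludes this oscillation is the following. A set $\Omega$ is *derivable* at $\omega\in\Omega$ if $\operatorname{dist}(\omega+td,\Omega)=o(t)$ as $t\downarrow0$ for every $d$ in its contingent cone at $\omega$. Finite unions of polyhedra have this property at all their points.

**Theorem 5.1** *Let $X$ and $Y$ be finite-dimensional, let $\operatorname{graph}F$ be derivable at $(x^*,v^*-f(x^*))$, and let $\mathbf P$ be Aubin continuous. If $\mathbf T$ is locally upper-Lipschitz with nonempty values, then $\mathbf S$ is locally upper-Lipschitz.*

**Proof.** Let $a,b,c$ be the constants for $\mathbf T$, and suppose that the conclusion fails. Then points $(v,x)$ of $\operatorname{graph}\mathbf S$ approach $(v^*,x^*)$ with $x\ne x^*$ and $\|v-v^*\|/\|x-x^*\|\to0$. By compactness and derivability, there are a unit vector $u$ and points

$$z(t)=x^*+tu+o(t),\qquad y(t)=v^*+o(t),\qquad z(t)\in\mathbf S(y(t)).$$

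Put $w=\sum_i iH_iu$ and $v=v^*+tw$, and start from $x_n=x^*+(n+m)tu$ for $1-m\le n\le0$. Fix $k$. We claim that, for small $t$, there are iterates for $v$ with

$$x_n=x^*+(n+m)tu+o(t),\qquad n\le k.$$

Suppose they have been found up to index $n-1$. Let $\mathbf x=(x_{n-1},\dots,x_{n-m})$ and $z=z((n+m)t)$. By (4), the set $A(z,\mathbf x)+F(z)$ contains the point

$$y((n+m)t)+A(z,\mathbf x)-f(z)=v+o(t).$$

The function $A(\cdot,\mathbf x)-A(\cdot,\mathbf x^*)$ has small values and a small Lipschitz constant near $x^*$. By the Lyusternik–Graves theorem [7, Lemma 4.1], the maps $(A(\cdot,\mathbf x)+F)^{-1}$ satisfy the Aubin estimate near $(v^*,x^*)$, with a constant and neighborhoods independent of small $t$. Hence there is an exact iterate $x_n=z+o(t)$, which proves the claim.

Since $\mathbf T$ has nonempty values, for small $t$ these $k$ iterates can be continued to a sequence in $B_a(\xi^*)$. The upper-Lipschitz estimate gives

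$$(k+m)t+o(t)\le c\,(m+\|w\|)\,t.$$

This is impossible when $k$ is large. □

We have not determined whether the Asplund assumption can be removed from Theorem 4.2 and Corollary 4.1. The example of Section 3 has multivalued steps and does not decide this.

## References

[1] F.J. Aragón Artacho, A.L. Dontchev, M. Gaydu, M.H. Geoffroy and V.M. Veliov (2011), Metric regularity of Newton's iteration, *SIAM J. Control Optim.*, 49, pp. 339–362.

[2] F.J. Aragón Artacho and M. Gaydu (2012), A Lyusternik–Graves theorem for the proximal point method, *Comput. Optim. Appl.*, 52, pp. 785–803.

[3] J.-P. Aubin and H. Frankowska (1987), On inverse function theorems for set-valued maps, *J. Math. Pures Appl.*, 66, pp. 71–89.

[4] Y. Benyamini and Y. Sternfeld (1983), Spheres in infinite-dimensional normed spaces are Lipschitz contractible, *Proc. Amer. Math. Soc.*, 88, pp. 439–445.

[5] T. Cunis and I. Kolmanovsky (2024), Input-to-state stability of Newton methods for generalized equations in nonlinear optimization, arXiv:2403.16165.

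[6] R. Deville, G. Godefroy and V. Zizler (1993), *Smoothness and Renormings in Banach Spaces*, Longman, Harlow.

[7] A.L. Dontchev (2000), Lipschitzian stability of Newton's method for variational inclusions, in *System Modelling and Optimization: Methods, Theory and Applications*, M.J.D. Powell and S. Scholtes (eds.), Kluwer.

[8] A.L. Dontchev and R.T. Rockafellar (1996), Characterizations of strong regularity for variational inequalities over polyhedral convex sets, *SIAM J. Optim.*, 6, pp. 1087–1105.

[9] A.L. Dontchev and R.T. Rockafellar (2010), Newton's method for generalized equations: a sequential implicit function theorem, *Math. Programming*, 123, pp. 139–159.

[10] A.L. Dontchev and R.T. Rockafellar (2014), *Implicit Functions and Solution Mappings*, 2nd ed., Springer, New York.

[11] M. Fabian and B.S. Mordukhovich (1998), Nonsmooth characterizations of Asplund spaces and smooth variational principles, *Set-Valued Anal.*, 6, pp. 381–406.

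[12] K. Goebel and W.A. Kirk (1990), *Topics in Metric Fixed Point Theory*, Cambridge University Press.

[13] L.V. Kovalev and J. Onninen (2011), On invertibility of Sobolev mappings, *J. Reine Angew. Math.*, 656, pp. 1–16.

[14] B.S. Mordukhovich (2006), *Variational Analysis and Generalized Differentiation I: Basic Theory*, Springer, Berlin.

[15] S.M. Robinson (1980), Strongly regular generalized equations, *Math. Oper. Res.*, 5, pp. 43–62.
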